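# A Short Proof of the Near-optimal Local Convergence of Alternating Gradient Descent-Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent-ascent can update the two players of a minimax game together (Sim-GDA) or in turn (Alt-GDA). For strongly convex-strongly concave games with condition number $\kappa$, Zhang, Wang, Lessard and Grosse proved that alternation lowers the local iteration complexity from order $\kappa^2$ to order $\kappa$. Their main theorem bounds the real and non-real eigenvalues of the Jacobian of Alt-GDA. We prove that theorem in a few lines, with the same constants and the full range of step sizes. Every eigenvalue is a root of a real quadratic $(t-p)(t-q)+|k|^2t$, and both bounds can be read off from its coefficients. The same quadratic gives the best possible constant in the step-size condition.

## 1 INTRODUCTION

Problems of the form $\min_{\mathbf x}\max_{\mathbf y} f(\mathbf x,\mathbf y)$ are classical in game theory (von Neumann, 1928) and underlie machine learning models such as generative adversarial networks (Goodfellow et al., 2014). The basic algorithm for them moves $\mathbf x$ down its gradient and $\mathbf y$ up its gradient. Sim-GDA evaluates both gradients at the same point, while Alt-GDA lets the second player see the move of the first.

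Zhang et al. (2022) showed that this small change has a large effect on strongly convex-strongly concave (SCSC) games. Near the equilibrium, Alt-GDA has iteration complexity $\mathcal O(\kappa)$. This matches the lower bound of Azizian et al. (2020), whereas Sim-GDA needs order $\kappa^2$ iterations in the worst case.

The result rests on an eigenvalue estimate, their Theorem 5, for which the original proof is the only one we know. That proof multiplies the Jacobians of the two half-steps, diagonalizes both players' Hessians, and takes a Schur complement. This leaves an eigenvalue problem that depends rationally on the eigenvalue. Real eigenvalues are then handled by two contradiction arguments with matrix inequalities. Non-real eigenvalues are handled by separating real and imaginary parts and recombining two weighted sums.

**Our contributions.** We replace all of these steps by one $2\times2$ determinant.

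1. We prove the main theorem of Zhang et al. (2022) without diagonalizing or inverting any matrix. The proof is Appendix A.1, and it relies on no outside result.
2. We show that the condition $\eta\le 1/(2L)$ in that theorem can be relaxed to $\eta\le 2(\sqrt2-1)/L$, and that this constant is sharp.
3. We deduce their companion theorem for games that are not strongly convex in $\mathbf x$, with a slightly better bound on real eigenvalues.

The device we use, testing each block equation against its own block of the eigenvector, comes from the quadratic numerical range of Langer and Tretter (1998). Our observation is that it yields the whole theorem if it is applied *before* the two half-steps are multiplied out.

## 2 PRELIMINARIES

**Notation.** Vectors and matrices are set in bold. We write $\mathbf u^{\mathsf H}$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order.

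### 2.1 Minimax Games

We consider
$$\min_{\mathbf x\in\mathbb R^m}\ \max_{\mathbf y\in\mathbb R^n} f(\mathbf x,\mathbf y),$$
where $f$ is twice continuously differentiable. Let $\mathbf z^*=(\mathbf x^*,\mathbf y^*)$ be a Nash equilibrium, so that $\nabla f(\mathbf z^*)=\mathbf 0$. Put
$$\mathbf A=\nabla^2_{\mathbf x}f(\mathbf z^*),\qquad \mathbf B=\nabla^2_{\mathbf{xy}}f(\mathbf z^*),\qquad \mathbf C=-\nabla^2_{\mathbf y}f(\mathbf z^*).$$
These matrices are real, and $\mathbf A$ and $\mathbf C$ are symmetric.

**Assumption 1.** For some $L>0$ and $\mu_{\mathbf x},\mu_{\mathbf y}\ge0$,
$$\mu_{\mathbf x}\mathbf I\preceq\mathbf A\preceq L\mathbf I,\qquad \mu_{\mathbf y}\mathbf I\preceq\mathbf C\preceq L\mathbf I,\qquad \|\mathbf B\|\le L.$$

A smooth SCSC game satisfies this assumption with $\mu=\min\{\mu_{\mathbf x},\mu_{\mathbf y}\}>0$ and with $L$ the largest of its three blockwise smoothness constants. Its condition number is $\kappa=L/\mu$.

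### 2.2 Alternating Gradient Descent-Ascent

Alt-GDA with step size $\eta>0$ is the iteration $\mathbf z_{t+1}=F_\eta^{\rm Alt}(\mathbf z_t)$ given by
$$\mathbf x_{t+1}=\mathbf x_t-\eta\nabla_{\mathbf x}f(\mathbf x_t,\mathbf y_t),\qquad \mathbf y_{t+1}=\mathbf y_t+\eta\nabla_{\mathbf y}f(\mathbf x_{t+1},\mathbf y_t).$$
Both half-steps fix $\mathbf z^*$. By the chain rule, $\nabla F_\eta^{\rm Alt}(\mathbf z^*)$ therefore sends $(\mathbf x,\mathbf y)$ to $(\mathbf x',\mathbf y')$, where
$$\mathbf x'=(\mathbf I-\eta\mathbf A)\mathbf x-\eta\mathbf B\mathbf y,\qquad \mathbf y'=(\mathbf I-\eta\mathbf C)\mathbf y+\eta\mathbf B^\top\mathbf x'.$$
So an eigenvector $(\mathbf x,\mathbf y)\in\mathbb C^m\times\mathbb C^n$ with eigenvalue $\lambda$ satisfies
$$\lambda\mathbf x=(\mathbf I-\eta\mathbf A)\mathbf x-\eta\mathbf B\mathbf y,\qquad \lambda\mathbf y=(\mathbf I-\eta\mathbf C)\mathbf y+\lambda\eta\mathbf B^\top\mathbf x. \tag{1}$$
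Sim-GDA uses $\mathbf x_t$ in place of $\mathbf x_{t+1}$ when it updates $\mathbf y$. This removes the factor $\lambda$ from the last term of (1).

### 2.3 Local Convergence Rates

As in Zhang et al. (2022), a textbook fact converts eigenvalue bounds into convergence rates. We use it only in the two corollaries.

**Theorem 1** (Ostrowski; see Ortega and Rheinboldt, 1970, §10.1). *Let $F:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, with $F(\mathbf z^*)=\mathbf z^*$ and $r=\rho(\nabla F(\mathbf z^*))<1$. If $\mathbf z_0$ is close enough to $\mathbf z^*$, then the iterates $\mathbf z_{t+1}=F(\mathbf z_t)$ satisfy $\|\mathbf z_t-\mathbf z^*\|=\mathcal O((r+\epsilon)^t)$ for every $\epsilon>0$.*

## 3 NEAR-OPTIMAL LOCAL CONVERGENCE FROM ONE QUADRATIC

Consider first the scalar game $f(x,y)=\frac\alpha2x^2+\beta xy-\frac\gamma2y^2$. Set $p=1-\eta\alpha$, $q=1-\eta\gamma$ and $k=\eta\beta$. The characteristic polynomials of the two algorithms are
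$$\text{Sim-GDA: }\ (t-p)(t-q)+k^2,\qquad\qquad \text{Alt-GDA: }\ (t-p)(t-q)+k^2t.$$
The squared modulus of a non-real root equals the constant term. For Sim-GDA this is $pq+k^2$, so strong coupling forces a small step. For Alt-GDA it is $pq$, which does not involve the coupling.

In higher dimensions, the game generally does not split into scalar games. Nevertheless, each eigenvalue is a root of a quadratic of the same form, with coefficients that depend on its eigenvector. This is enough to prove the main theorem.

**Theorem 2** (Zhang et al., 2022, Theorem 5). *Let Assumption 1 hold and let $0<\eta\le\frac1{2L}$. Every eigenvalue $\lambda$ of $\nabla F_\eta^{\rm Alt}(\mathbf z^*)$ satisfies*
$$
\begin{aligned}
|\lambda|&\le\max\{1-\eta\mu_{\mathbf x},\,1-\eta\mu_{\mathbf y}\} &&\text{if }\lambda\in\mathbb R,\\
|\lambda|&\le\sqrt{(1-\eta\mu_{\mathbf x})(1-\eta\mu_{\mathbf y})} &&\text{if }\lambda\notin\mathbb R.
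\end{aligned}\tag{2}
$$
*Moreover, every real eigenvalue is positive.*

Both bounds in (2) are at most $1-\eta\mu$, so Theorem 1 gives the near-optimal rate.

**Corollary 1.** *If $\mu>0$ and $\eta=\frac1{2L}$, then $\rho(\nabla F_\eta^{\rm Alt}(\mathbf z^*))\le1-\frac1{2\kappa}$. Started near $\mathbf z^*$, Alt-GDA satisfies $\|\mathbf z_t-\mathbf z^*\|=\mathcal O\big((1-\frac1{2\kappa}+\epsilon)^t\big)$ for every $\epsilon>0$.*

**Remark 1.** The derivation of the quadratic places no restriction on $\eta$. Thus every eigenvalue that occurs in any dimension also occurs for a scalar game satisfying Assumption 1 with the same constants. In particular, for every step size, the worst-case local rate of Alt-GDA is attained at $m=n=1$.

A closer look at negative roots shows how far the step size can be increased.

**Theorem 3.** *Under Assumption 1, the bounds (2) hold whenever $0<\eta L\le2(\sqrt2-1)\approx0.828$. For every larger value of $\eta L$, they fail for a scalar game with $\mu_{\mathbf x}=\mu_{\mathbf y}=L$.*

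## 4 LOCAL CONVERGENCE WITHOUT STRONG CONVEXITY

Theorem 2 allows $\mu_{\mathbf x}=0$. If $\mu_{\mathbf y}>0$, it still keeps the non-real eigenvalues strictly inside the unit circle, but it only places the real ones in $(0,1]$. When $\mathbf B$ has full row rank, the real eigenvalues also stay away from $1$.

**Theorem 4.** *Let Assumption 1 hold with $\mu_{\mathbf x}=0$ and $\mu_{\mathbf y}>0$, and suppose that $\mathbf B\mathbf B^\top\succeq\mu_{\mathbf{xy}}^2\mathbf I$ with $\mu_{\mathbf{xy}}>0$. For $0<\eta\le\frac1{2L}$, every eigenvalue $\lambda$ of $\nabla F_\eta^{\rm Alt}(\mathbf z^*)$ satisfies*
$$
\begin{aligned}
|\lambda|&\le\max\{1-\tfrac{\eta}{L}\mu_{\mathbf{xy}}^2,\ 1-\eta\mu_{\mathbf y}\} &&\text{if }\lambda\in\mathbb R,\\
|\lambda|&\le\sqrt{1-\eta\mu_{\mathbf y}} &&\text{if }\lambda\notin\mathbb R.
\end{aligned}
$$

Theorem 7 of Zhang et al. (2022) has $\eta^2$ in place of $\eta/L$. It follows from Theorem 4 because $\eta^2\le\eta/L$. Using $\sqrt{1-s}\le1-s/2$ and Theorem 1, we obtain the corresponding rate.

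**Corollary 2.** *In the setting of Theorem 4, let $\kappa_{\mathbf y}=L/\mu_{\mathbf y}$, $\kappa_{\mathbf{xy}}=L/\mu_{\mathbf{xy}}$ and $\eta=\frac1{2L}$. Then*
$$\rho(\nabla F_\eta^{\rm Alt}(\mathbf z^*))\le r:=1-\frac1{\max\{2\kappa_{\mathbf{xy}}^2,\,4\kappa_{\mathbf y}\}},$$
*and the local error is $\mathcal O((r+\epsilon)^t)$ for every $\epsilon>0$.*

## 5 RELATED WORK

Quadratic eigenvalue relations have a long history in the study of Gauss–Seidel-type iterations. When $p=q$, ours has the form of Young's (1954) relation for successive over-relaxation. On a quadratic game, Alt-GDA is an Arrow–Hurwicz, or inexact Uzawa, iteration. Bai et al. (2005) and Bai and Wang (2008) analyze methods of this family by locating the roots of scalar quadratics. Leaving the update implicit, as in (1), is the usual Gauss–Seidel splitting, which Zhang and Yu (2020) applied to bilinear games.

The quadratic numerical range was introduced by Langer and Tretter (1998) and extended to analytic operator functions by Tretter (2010). The determinant step in Appendix A.1 is their spectral inclusion argument, written out for the system (1). The closest application to games that we know is by Chasnov et al. (2020). They use it to bound separately the real and non-real eigenvalues of simultaneous gradient dynamics in zero-sum games. Fiez and Ratliff (2020) also use it in their study of timescale separation.

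Later analyses of alternating updates prove different statements. Wang and Chizat (2023) give an asymptotic expansion of the local rate when the coupling dominates and the step size is small. Lee et al. (2024) prove a global bound of order $\kappa^{3/2}$ for Alt-GDA, using a Lyapunov function and smaller steps. Shugart et al. (2026) obtain a global bound of order $\kappa$ after adding negative momentum. None of these results implies Theorem 2.

## 6 CONCLUSION

Each eigenvalue of linearized Alt-GDA is an eigenvalue of Alt-GDA on a scalar game from the same class. In a scalar game, alternation moves the coupling from the constant term of the characteristic polynomial to the linear term. These two facts account for the near-optimal local rate found by Zhang et al. (2022). The argument concerns only the Jacobian at the equilibrium and makes no claim about global convergence on non-quadratic games.

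## A Technical Proofs

### A.1 Proof of Theorem 2

Write an eigenvector for $\lambda$ as $(a\mathbf u,b\mathbf v)$, with unit vectors $\mathbf u\in\mathbb C^m$, $\mathbf v\in\mathbb C^n$ and scalars $(a,b)\ne(0,0)$. If a block is zero, take coefficient $0$ and any unit vector. Set
$$p=1-\eta\,\mathbf u^{\mathsf H}\mathbf A\mathbf u,\qquad q=1-\eta\,\mathbf v^{\mathsf H}\mathbf C\mathbf v,\qquad k=\eta\,\mathbf u^{\mathsf H}\mathbf B\mathbf v.$$
Assumption 1 and $\eta L\le\frac12$ give $p\in[\frac12,1-\eta\mu_{\mathbf x}]$, $q\in[\frac12,1-\eta\mu_{\mathbf y}]$ and $|k|\le\frac12$.

Multiplying the two equations in (1) by $\mathbf u^{\mathsf H}$ and $\mathbf v^{\mathsf H}$, respectively, gives
$$\lambda a=pa-kb,\qquad \lambda b=qb+\lambda\bar k a.$$
Since $(a,b)\ne(0,0)$, the determinant of this system vanishes. That is, $\lambda$ is a root of the real quadratic
$$\chi(t)=(t-p)(t-q)+|k|^2t=t^2-(p+q-|k|^2)\,t+pq. \tag{3}$$

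**If $\lambda$ is not real,** the other root is $\bar\lambda$. Hence $|\lambda|^2=pq\le(1-\eta\mu_{\mathbf x})(1-\eta\mu_{\mathbf y})$.

**If $\lambda$ is real,** note that the first expression in (3) is positive for $t>\max\{p,q\}$. The second is positive for $t\le0$, because $p+q>|k|^2$ and $pq>0$. Hence $0<\lambda\le\max\{p,q\}\le\max\{1-\eta\mu_{\mathbf x},1-\eta\mu_{\mathbf y}\}$. $\qquad\blacksquare$

### A.2 Proof of Theorem 3

Let $\tau=\eta L$ and $c=1-\tau$. The condition $\tau\le2(\sqrt2-1)$ is equivalent to $\tau^2\le4c$. When it holds, the coefficients in (3) satisfy $p,q\ge c>0$ and $|k|^2\le4c$. The arguments of A.1 for non-real roots and for positive roots are unchanged. If $\lambda=-w\le0$, then
$$0=\chi(-w)=(w+p)(w+q)-|k|^2w\ge(w+c)^2-4cw=(w-c)^2.$$
So $|\lambda|=c\le1-\eta\mu_{\mathbf x}$, and (2) holds.

Now suppose $\tau^2>4c$. Take $f(x,y)=L(\frac12x^2+xy-\frac12y^2)$, so that $\mu_{\mathbf x}=\mu_{\mathbf y}=L$. The characteristic polynomial $(t-c)^2+\tau^2t$ has discriminant $\tau^2(\tau^2-4c)>0$. Its roots are therefore real and distinct, with product $c^2$. One of them has modulus greater than $|c|$, which violates (2). $\qquad\blacksquare$

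### A.3 Proof of Theorem 4

Theorem 2 with $\mu_{\mathbf x}=0$ gives the bound on non-real eigenvalues and places the real ones in $(0,1]$. It remains to treat a real eigenvalue $\lambda\in(1-\eta\mu_{\mathbf y},1]$. Let $(\mathbf x,\mathbf y)$ be a real eigenvector for it, and put
$$\mathbf D=\mathbf I-\lambda^{-1}(\mathbf I-\eta\mathbf C).$$
Since $\mathbf 0\preceq\mathbf I-\eta\mathbf C\prec\lambda\mathbf I$ and $\lambda\le1$, we have $\mathbf 0\prec\mathbf D\preceq\eta\mathbf C\preceq\eta L\,\mathbf I$.

The second equation in (1) says that $\mathbf y=\eta\mathbf D^{-1}\mathbf B^\top\mathbf x$. In particular, $\mathbf x\ne\mathbf 0$. Multiplying the first equation by $\mathbf x^\top$ gives
$$(1-\lambda)\|\mathbf x\|^2=\eta\,\mathbf x^\top\mathbf A\mathbf x+\eta^2\,\mathbf x^\top\mathbf B\mathbf D^{-1}\mathbf B^\top\mathbf x\ \ge\ \frac\eta L\|\mathbf B^\top\mathbf x\|^2\ \ge\ \frac\eta L\,\mu_{\mathbf{xy}}^2\|\mathbf x\|^2.$$
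Hence $\lambda\le1-\frac\eta L\mu_{\mathbf{xy}}^2$. $\qquad\blacksquare$
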